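# Sharp Sparsity Bounds for Direct Importance Estimation with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler Importance Estimation Procedure (KLIEP) fits the ratio of test and training densities by a non-negative combination of Gaussian kernels centered at test points. Sparsity of the fit is one of its stated advantages. We determine how sparse it is. Suppose that both densities are bounded above and away from zero on $[0,1]^d$, and that there are $n$ training points, between $n$ and polynomially many test points, and sufficiently many centers. We prove that, with high probability, the exact solution has no more non-zero coefficients than the kernel operator has eigenvalues above a threshold close to $n^{-1/2}$. A matching lower bound holds if the ratio is a kernel mixture whose mixing measure dominates a multiple of Lebesgue measure. For such a ratio and a fixed kernel width, the number of non-zero coefficients is
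$$\frac{1+o_p(1)}{d!}\left(\frac{\log n}{2\log\log n}\right)^d ,$$
and for $d=1$ it is within a constant of an explicit integer. In the same setting, the squared Hellinger error has the order of this number divided by $n$, and no expansion in kernels of that width with comparable accuracy is sparser by a factor greater than $2^d+o(1)$.

**Keywords:** Density ratio, Covariate shift, Sparsity, Degrees of freedom, Gaussian kernel, Lower bound.

## 1 Introduction

When training and test inputs have different densities, a learning method can be corrected by weighting each training sample with the ratio of the two densities, known as the *importance* (Shimodaira, 2000). Sugiyama et al. (2008) introduced KLIEP to estimate this ratio directly. It places Gaussian kernels at test points and chooses non-negative coefficients by a convex program, in which the training sample appears only through a normalization constraint.

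Those authors observe that many coefficients tend to vanish, which makes the estimate cheap to evaluate. Their theorems concern convergence rates and do not quantify this effect. Indeed, an approximate optimizer can attain the same rates with every coefficient positive.

The corresponding question has been studied for the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture. Polyanskiy and Wu (2020) obtained a logarithmic bound on its number of atoms on the line, and Han et al. (2026) established such *self-regularization* in all dimensions. Two difficulties arise if we want a sharp answer for KLIEP. First, its optimality condition compares two empirical measures, which could almost cancel. Second, the usual lower bound counts the kernels needed to approximate the truth. We will see that already on the line KLIEP uses twice that many, so this argument cannot give the right constant.

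In this paper, we show that the sparsity of KLIEP is governed by a deterministic eigenvalue count. For densities bounded above and below on a cube, we prove an upper bound that allows misspecification. We prove a matching lower bound when the importance is a kernel mixture with a mixing measure bounded below. The two bounds give the leading constant in every dimension, for fixed widths and for a range of shrinking widths. They also lead to the exact order of the error in Example 1 of Sugiyama et al. (2008) under these conditions.

The idea is to move the training points along a vector field. The centers are test points, so they stay fixed, and the estimate can respond only within the span of its active kernels. Its response is essentially an orthogonal projection onto that span. Along eigenfunctions with large eigenvalues the estimate must follow the data, so these directions nearly lie in the span. Along eigenfunctions with small eigenvalues it cannot move, so these are nearly orthogonal to the span. Integration by parts makes both statements rigorous.

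## 2 Problem Setting

### 2.1 Formulation and Notation

Let $\mathcal D=[0,1]^d$. We observe $n$ training points from a distribution $Q$ with density $p_{\rm tr}$, and $n_{\rm te}$ test points from a distribution $P$ with density $p_{\rm te}$, all independent. The empirical measures are $Q_n$ and $P_n$, and the importance is $g_0=p_{\rm te}/p_{\rm tr}$. We write $\rho f=\int f\,d\rho$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure on $\mathcal D$.

Let $K_\sigma(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$, with a non-random width $\sigma$. For a signed measure $\rho$ on $\mathcal D$, with total variation $\|\rho\|_{\rm TV}$, put
$$K\rho(x)=\int K_\sigma(x,y)\,d\rho(y).$$

The centers $z_1,\dots,z_b$ are the first $b\le n_{\rm te}$ test points. This covers both proposals of Sugiyama et al. (2008), namely all test points or a random subset. With $\varphi_\ell=K_\sigma(\cdot,z_\ell)$ and $g_\alpha=\sum_\ell\alpha_\ell\varphi_\ell$, KLIEP solves
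$$\max_{\alpha\ge0}\ P_n\log g_\alpha\quad\text{subject to}\quad Q_ng_\alpha=1. \tag{1}$$
The centers are almost surely distinct. Their Gram matrix is then positive definite, so the objective is strictly concave and the solution $\hat\alpha$ is unique. Put $\hat g=g_{\hat\alpha}$. We call $\varphi_\ell$ *active* if $\hat\alpha_\ell>0$. Let $V$ be the span of the active kernels, and let
$$\hat s=\#\{\ell:\hat\alpha_\ell>0\}=\dim V .$$

### 2.2 Optimality Conditions

Optimizing over the scale of $\alpha$ shows that $\hat\alpha$ also maximizes $P_n\log g_\alpha-Q_ng_\alpha$ over $\alpha\ge0$. Define the residual measure $R$ and the dual function $\Gamma$ by
$$Rf=P_n(f/\hat g)-Q_nf,\qquad \Gamma=KR .$$
The KKT conditions read
$$\Gamma(z_\ell)\le0\ \text{ for all }\ell,\qquad \Gamma(z_\ell)=0\ \text{ if }\hat\alpha_\ell>0. \tag{2}$$

## 3 Theoretical Analyses

This section has three parts.

- Theorems 1–3 bound $\hat s$ from both sides and evaluate the bounds.
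- Theorem 4 relates $\hat s$ to the estimation error.
- Theorem 5 limits what any other method can gain in sparsity.

### 3.1 Mathematical Preliminaries

Fix $d$ and a constant $A\ge2$. The distributions, $\sigma$ and $b$ may depend on $n$.

**Assumption 1.**

1. $A^{-1}\le p_{\rm tr},p_{\rm te}\le A$ on $\mathcal D$.
2. $8\le n\le n_{\rm te}\le n^A$ and $0<\sigma\le A$.

No smoothness of the densities is required. The lower bounds use one more condition.

**Assumption 2.** $g_0=KF$ for a finite measure $F$ on $\mathcal D$ such that $F(B)\ge A^{-1}{\rm vol}(B)$ for all Borel sets $B\subset\mathcal D$.

Let $T_\sigma$ be the positive definite operator on $L_2(\mathcal D)$ with kernel $K_\sigma$. Counting with multiplicity, set
$$N_\sigma(t)=\#\{\text{eigenvalues of }T_\sigma\text{ greater than }t\},\qquad L=(1+\sigma^{-1})\log n .$$

### 3.2 Number of Active Kernels

There is a constant $C$, depending only on $d$ and $A$, for which the next two theorems hold. They are proved in Appendix A.

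**Theorem 1 (lower bound).** *Under Assumptions 1 and 2, if $b\ge L^C$, then for every $t>0$,*
$$\Pr\{\hat s<N_\sigma(t)-1\}\le \frac{L^C}{t\sqrt n}.$$

**Theorem 2 (upper bound).** *Under Assumption 1, if $b\ge L^C$, then for every $t>0$,*
$$\Pr\{\hat s>N_\sigma(t)+1\}\le L^C\Big(t\sqrt n+\frac1{\sqrt n}\Big).$$

Under both assumptions we therefore have, with probability at least $1-2/L-L^C/\sqrt n$,
$$N_\sigma\big(n^{-1/2}L^{C+1}\big)-1\ \le\ \hat s\ \le\ N_\sigma\big(n^{-1/2}L^{-C-1}\big)+1. \tag{3}$$

The two sides are close because the eigenvalues decay rapidly. We evaluate them in two regimes as $n\to\infty$. Let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$.

- *Fixed width:* $\sigma$ is constant. Put $\displaystyle s_n=\frac1{d!}\Big(\frac{\log n}{2\log\log n}\Big)^d$.
- *Shrinking width:* $\sigma^2\log n\to0$ and $\sigma=n^{-o(1)}$. Put $\displaystyle s_n=\kappa_d\Big(\frac{\sqrt{\log n}}{2\pi\sigma}\Big)^d$.

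**Theorem 3.** *Suppose that Assumption 1 holds and $b\ge L^C$. In either regime:*

1. *$\hat s\le(1+o_p(1))s_n$.*
2. *Under Assumption 2, $\hat s/s_n\to1$ in probability.*
3. *Under Assumption 2, with $d=1$ and fixed width, there is a constant $C_1=C_1(A,\sigma)$ such that*
$$\Pr\{|\hat s-k_n|\le C_1\}\to1,\qquad k_n=\min\{k:(16\sigma^2)^k\,k!\ge\sqrt n\}.$$

This theorem and the following two are proved in Appendix B.

**Remark 1.** Within these assumptions, the leading term does not depend on the distributions, the number of test points or the number of centers. At fixed width, offering KLIEP all the test points instead of polylogarithmically many leaves it unchanged.

### 3.3 Convergence Rate

Let $h_Q(g,g')^2=Q(\sqrt g-\sqrt{g'})^2$ and $r=n/n_{\rm te}$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $b\ge L^C$. In either regime,*
$$\inf g_0+r-o_p(1)\ \le\ \frac{4n\,h_Q(\hat g,g_0)^2}{\hat s}\ \le\ \sup g_0+r+o_p(1).$$

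Since $A^{-2}\le g_0\le A^2$, the error has exact order $\sqrt{s_n/n}$. In this setting it can be read off, up to a bounded factor, by counting the non-zero coefficients.

### 3.4 Other Kernel Expansions

One might hope to save kernels by moving the centers or allowing negative coefficients. The possible saving is bounded.

**Theorem 5.** *Under Assumption 2, let $g=\sum_{\ell=1}^s\beta_\ell K_\sigma(\cdot,y_\ell)$ with arbitrary $\beta_\ell\in\mathbb R$ and $y_\ell\in\mathbb R^d$. If $\|g-g_0\|_1\le\epsilon$, then*
$$s\ge N_{\sqrt2\sigma}\big(\sqrt{2^dA\epsilon}\,\big).$$
*In either regime, $\epsilon=n^{-1/2+o(1)}$ therefore requires $s\ge(2^{-d}-o(1))s_n$.*

**Remark 2.** For $d=1$ and fixed width, the factor $2$ is attained. Replace the measure $\sum_\ell\hat\alpha_\ell e^{-z_\ell^2/(2\sigma^2)}\delta_{z_\ell}$ by its $s$-point Gauss quadrature, which preserves the moments of order below $2s$. Expanding $e^{xz/\sigma^2}$ shows that $\hat g$ changes uniformly by $O(\sigma^{-4s}/(2s)!)$. This is $o(n^{-1/2})$ for some $s\sim s_n/2$.

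## 4 Illustrative Examples

### 4.1 A Mixture on the Unit Interval

Example 1 of Sugiyama et al. (2008) takes $d=1$, $\sigma=1$, $b=n_{\rm te}=n$ and $g_0=KF$. It gives $h_Q(\hat g,g_0)=O_p(n^{-1/(2+\gamma)})$ for every $\gamma>0$.

Suppose in addition that $p_{\rm te}$ is bounded and $F$ has a density bounded away from zero. By Theorem 3, with probability tending to one, $\hat s$ is within a constant of the least $k$ with $16^kk!\ge\sqrt n$. By Theorem 4, the error has exact order
$$\sqrt{\frac{\log n}{n\log\log n}} .$$
In particular, that rate cannot be extended to $\gamma=0$.

Our assumptions can also be met uniformly as the width shrinks. Take $p_{\rm tr}=1$ and $p_{\rm te}=T_\sigma1/\int T_\sigma1$. The function $T_\sigma 1$ is at most $1$ and varies by a factor of at most $2^d$, so $A=2^d$ works for all $\sigma\le1$.

### 4.2 A Misspecified Model

Assumption 2 cannot be dropped from Theorem 1. Let $d=1$, and fix $\sigma,P,Q$ satisfying Assumption 1 such that $g_0$ is not of the form $KF$ with $F\ge0$.

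Almost surely, $P_n\to P$ and $Q_n\to Q$ weakly. Since $1\le\sum\hat\alpha_\ell\le e^{1/(2\sigma^2)}$, every subsequence has a further one along which $\hat g$ converges uniformly to a positive mixture $g\ne g_0$. Along it, $\Gamma$ converges locally uniformly on $\mathbb C$ to the non-zero entire function $K((g_0/g-1)Q)$. By Hurwitz's theorem and (2), $\hat s$ is almost surely bounded.

### 4.3 A Dense Solution

For $d\ge2$, Theorem 2 has no deterministic counterpart. Let both samples be the vertices of the same regular $n$-gon, with $b=n$. The unique solution of (1) is invariant under the rotations of the polygon, so $\hat s=n$.

## 5 Discussion

Here we compare the results with earlier work and identify the ideas we borrow.

### 5.1 Importance Estimation

Sugiyama et al. (2008) and Nguyen et al. (2010) derive Hellinger rates from entropy conditions. We know of no earlier published bound that quantifies the sparsity of (1).

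### 5.2 Mixture Likelihoods

Condition (2) is a two-sample form of the gradient condition of Lindsay (1983). The one-sample estimator with centers at the data is due to Lashkari and Golland (2008).

Polyanskiy and Wu (2020) prove that the univariate Gaussian NPMLE has $O(\log n)$ atoms for subgaussian mixtures, by counting zeros of an analytic function. Polyanskiy and Sellke (2025) extend the bound to a fixed finite set of centers on the line. They also show that no deterministic bound in terms of the range of the data exists for $d\ge2$.

The closest multivariate results are those of Han et al. (2026) and Jiang (2026). The former prove self-regularization in every dimension, with a bound matching the complexity of approximating arbitrary mixtures, and adaptation to finite mixtures. The latter proves polylogarithmic sparsity after a random reweighting of the likelihood. In our problem the training sample supplies a random perturbation. Wang and Li (2026) find the sharp order of the Hellinger risk of the multivariate NPMLE.

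These papers concern one-sample estimators. To our knowledge, they do not give the leading constant of the support size for $d\ge2$, or locate a diverging support size within an additive constant. Theorem 3 does both for KLIEP. It makes no claim about the NPMLE.

### 5.3 Degrees of Freedom and Approximation

Relating the size of an active set to a derivative of the fit, and averaging by the identity of Stein (1981), is an idea of Meyer and Woodroofe (2000) and Zou et al. (2007) in Gaussian regression. We integrate by parts in the positions of the sample points, one direction at a time. This locates the active subspace with high probability, and not only its mean dimension.

The rank argument for Theorem 5 adapts the moment matrix method of Ma et al. (2024). The ray argument in Lemma 3 follows Brudnyi and Ganzburg (1973). Eigenvalue decay for kernels of this kind is classical (Widom, 1964), and we include short proofs of the estimates we need.

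## 6 Conclusions

For densities bounded above and below on a cube, and an importance satisfying Assumption 2, KLIEP keeps about one kernel for each eigenvalue above the noise level $n^{-1/2}$. In the two regimes considered, this count also fixes the order of the error, and other expansions of the same width can reduce it by at most a bounded factor.

The results concern the exact solution of (1), with a non-random width and $n_{\rm te}\ge n$. We have not optimized $C$, so the bounds are informative only for large samples. Unbounded domains and mixing measures on lower-dimensional sets remain to be treated, as does the best constant $C_1$ in Theorem 3.

## A Proofs of Theorem 1 and Theorem 2

We write $x\preceq y$ if $x\le L^cy$ for some $c$ depending only on $d$ and $A$. The symbol $\tilde O(y)$ denotes a quantity whose absolute value is $\preceq y$. Constants are absorbed because $L\ge2$. None of these exponents depends on $C$, which is chosen last.

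Since $N_\sigma(t)=0$ for $t\ge1$, both theorems are trivial if $L^C\ge\sqrt n$. We assume the contrary. Each of the finitely many factors $\tilde O(n^{-1/2})$ and $\tilde O(b^{-1/(2d)})$ below can then be made smaller than any prescribed power of $1/L$.

Let $\Pi_k$ be the space of polynomials of degree at most $k$ in each variable, and put $\|f\|_{C^1}=\|f\|_\infty+\sum_a\|\partial_af\|_\infty$. The Legendre expansion and Markov's inequality for polynomials give, for $q\in\Pi_k$,
$$\|q\|_\infty\le(k+1)^d\|q\|_2,\quad \|q\|_\infty\le(k+1)^{2d}\|q\|_1,\quad \|\partial_aq\|_\infty\le2k^2\|q\|_\infty. \tag{4}$$
Three auxiliary lemmas are stated and proved in Section A.4.

### A.1 Common Part of the Proofs

Only Assumption 1 is used in this part.

**Step 1. Free points and bounds on $\hat g$.**

Put $\theta=1/(2A)$. Generate each training point as follows. With probability $\theta$ it is *free* and uniform on $\mathcal D$. Otherwise it has density $(p_{\rm tr}-\theta)/(1-\theta)$. Let $U=(U_1,\dots,U_m)$ be the free points, and let $Q_n'$ be the part of $Q_n$ carried by the others.

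Let $\mathcal H$ be the $\sigma$-field generated by the test sample, the labels and the non-free points. Given $\mathcal H$, the vector $U$ is uniform on $\mathcal D^m$. By Chernoff and union bounds, the following $\mathcal H$-measurable events fail with probability $\preceq1/n$.

- **(E1)** We have $m\ge\theta n/2$. Every cell $B$ of the grid with mesh $1/\lceil L^2\rceil$ satisfies $\min\{P_n(B),Q_n'(B)\}\ge{\rm vol}(B)/(4A)$.
- **(E2)** Every point of $\mathcal D$ is within $\delta=\sqrt d\,b^{-1/(2d)}$ of a center. Distinct centers are at least $n^{-3A}$ apart.

On these events, for every value of $U$,
$$\sum_\ell\hat\alpha_\ell\preceq1,\qquad 1\preceq\hat g\preceq1\ \text{ on }\mathcal D,\qquad \|R\|_{\rm TV}\preceq1. \tag{5}$$
Indeed, the cell containing $z_\ell$ gives $Q_n\varphi_\ell\succeq1$. The constraint $Q_n\hat g=1$ then bounds $\sum\hat\alpha_\ell$ and $\hat g$ from above.

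For the lower bound, take $x$ in a cell $B$ and a center $z_\ell$ within $\delta\le L^{-2}$ of $x$. On $B$ we have $\varphi_\ell\succeq1$. We also have $\hat g\le e^d\hat g(x)$ there, because $\|\nabla\log\hat g\|\le\sqrt d/\sigma^2$. By (2),
$$1\ge Q_n\varphi_\ell\ge P_n(\varphi_\ell/\hat g)\succeq1/\hat g(x).$$
The bound on $R$ follows.

**Step 2. A crude bound on $\hat s$.**

There is a deterministic $k_0\preceq1$ such that $1/\hat g$ is uniformly within $n^{-2}$ of an element of $\Pi_{k_0}$. To see this, use Lemma 1 and (5) to approximate $\hat g$ within $n^{-3}$ by a polynomial $q$ of degree $\preceq1$. Then $M^{-1}\le q\le M$ for some $M\preceq1$, and the series $1/q=M^{-1}\sum_j(1-q/M)^j$ can be truncated after $\preceq1$ terms.

By counting dimensions, choose $\psi\in\Pi_{k_0+2}$, depending only on the test sample, such that
$$\|\psi\|_\infty=1,\qquad \int\psi=0,\qquad P_n(\psi q)=0\ \text{ for all }q\in\Pi_{k_0}.$$
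Then $|P_n(\psi/\hat g)|\le n^{-2}$ for every $U$. Suppose that
$$|Q_n\psi|\ge1/n. \tag{6}$$
Then $|R\psi|\ge1/(2n)$. By (5) and Lemma 2, $\|\Gamma\|_\infty\ge\exp(-L^{c})\|R\|_{\rm TV}>0$ for some $c=c(d,A)$.

Let **(E3)** be the event of Lemma 3 for this $c$. It depends only on the centers. Since $\Gamma$ vanishes at the active centers, (E1)–(E3) and (6) imply $\hat s\preceq1$.

Condition (6) rarely fails. We have ${\rm Var}\,\psi(U_1)\succeq1$ by (4), so the Berry–Esseen theorem gives
$$\Pr\{n|Q_n\psi|\le2\mid\mathcal H\}\preceq n^{-1/2}. \tag{7}$$

**Step 3. Uniform estimates on the active span.**

Assume (E1)–(E3) and (6). Let $f=K\rho\in V$, where $\rho\neq0$ is carried by the active centers and has its largest absolute mass at $z_\ell$. Consider the polynomial $\prod_{j\ne\ell}(\|x-z_j\|^2/d)$, with the product over active $j$. It is bounded by $1$, and its $\rho$-integral has absolute value at least $\hat s^{-1}(n^{-6A}/d)^{\hat s}\|\rho\|_{\rm TV}$. Lemma 2 gives $\log(\|\rho\|_{\rm TV}/\|f\|_\infty)\preceq1$.

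By Lemma 1 we can now fix a deterministic $k\preceq1$ with two properties. In the $C^1$ norm, every such $f$ is within $n^{-4}\|f\|_\infty$ of $\Pi_k$, and every function $K\rho$ is within $n^{-4}\|\rho\|_{\rm TV}$ of $\Pi_k$. Define the norm
$$[f]=\inf_{q\in\Pi_k}\big(\|q\|_2+n^2\|f-q\|_{C^1}\big).$$
These two properties and (4) give
$$\|f\|_{C^1}\preceq[f],\qquad [K\rho]\preceq\|K\rho\|_1+n^{-2}\|\rho\|_{\rm TV},\qquad [f]\le2\|f\|_2\ \text{ for }f\in V. \tag{8}$$
The first two inequalities hold for all $f\in C^1$ and all $\rho$.

Let **(E4)** be the event that, for all $q\in\Pi_{2k+1}$,
$$|(P_n-P)(q/g_0)|+|(P_n-P)(q/g_0^2)|+|\mathrm E[Q_nq\mid\mathcal H]-Qq|\le L^{c_1}n^{-1/2}\|q\|_2 .$$
Also put
$$\Xi=\sup\Big\{\Big|\frac1m\sum_{i}q(U_i)-\int q\Big|:\ q\in\Pi_{2k+1},\ \|q\|_2\le1\Big\}.$$
Each expression inside absolute values is a centered average of independent bounded variables, conditionally on $\mathcal H$ in the case of $\Xi$. Apply Hoeffding's inequality to the Legendre basis. For a suitable $c_1$, (E4) fails with probability at most $1/n$, and on (E1) we have $\Pr\{\Xi>L^{c_1}n^{-1/2}\mid\mathcal H\}\le1/n$.

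For the rest of Sections A.1–A.3, fix an outcome of $\mathcal H$ satisfying (E1)–(E4). Probabilities and expectations are now over $U$. The excluded outcomes have probability $\preceq1/n$, which both theorems allow.

Let $\phi$ be the continuous function equal to $1$ on $[0,1]$, linear on $[1,2]$ and zero on $[2,\infty)$. Define the Lipschitz cutoff
$$\chi=\phi(\sqrt nL^{-c_1}\Xi)\,\{1-\phi(n|Q_n\psi|)\}.$$
By (7), $\Pr\{\chi<1\}\preceq n^{-1/2}$.

Put $\omega=p_{\rm te}/g_0^2$, which is bounded above and below by positive constants. Write $\langle f,f'\rangle_\omega=\int ff'\omega$ and $R_0f=P_n(f/g_0)-Q_nf$. On $\{\chi>0\}$, both (6) and (8) hold. Splitting functions as in the definition of $[\cdot]$ also gives
$$|R_0f|\preceq n^{-1/2}[f],\qquad |P_n(ff'/g_0^2)-\langle f,f'\rangle_\omega|\preceq n^{-1/2}[f][f']. \tag{9}$$
Let $\langle f,f'\rangle_H=P_n(ff'/\hat g^2)$. By (5), (8) and (9), on $\{\chi>0\}$,
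$$\|f\|_2\preceq\|f\|_H\preceq\|f\|_2\qquad(f\in V). \tag{10}$$

**Step 4. Moving the free points.**

Let $w\in\Pi_k$ be non-random, with $\int w=0$ and $\|w\|_2\preceq1$. Let $w_a$ be the integral of $w$ over $x_{a+1},\dots,x_d$, so that $w_0=0$ and $w_d=w$. Define a vector field $v$ by
$$v_a(x)=-\int_0^{x_a}(w_a-w_{a-1})(x_1,\dots,x_{a-1},y)\,dy .$$
Then $v_a\in\Pi_{k+1}$, $\|v_a\|_\infty\preceq1$ and ${\rm div}\,v=-w$. The normal component of $v$ vanishes on the boundary of $\mathcal D$.

For a Lipschitz function $G$ of $U$, define almost everywhere
$$\dot G=\frac nm\sum_{i=1}^m v(U_i)\cdot\nabla_{U_i}G .$$
For a fixed $f$, the derivative of $Q_nf$ is $\Lambda f=m^{-1}\sum_i(v\cdot\nabla f)(U_i)$. Since $\int v\cdot\nabla f=\int fw$, on $\{\chi>0\}$ we have, for all $f\in C^1$,
$$\Lambda f=\int fw+\tilde O(n^{-1/2}[f]). \tag{11}$$

We next differentiate the estimate. By (5), $\hat\alpha$ stays in a bounded convex set, on which $P_n\log g_\alpha$ is strongly concave. The free points enter only through the linear term $Q_ng_\alpha$. Hence $\hat\alpha$ is Lipschitz in $U$.

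Consider an interior point of $\mathcal D^m$ at which $\hat\alpha$ is differentiable. An inactive coefficient is at its minimum there, so its gradient is zero. For an active coefficient, the equality in (2) holds in a neighborhood and can be differentiated. Thus the derivative $\dot g$ of $\hat g$ satisfies, almost everywhere,
$$\dot g\in V,\qquad \langle f,\dot g\rangle_H=-\Lambda f\quad(f\in V). \tag{12}$$
Taking $f=\dot g$ and using (8), (10) and (11), we get $[\dot g]\preceq1$ on $\{\chi>0\}$.

Finally, a small function has a small average derivative:
$$|G|\le\epsilon\ \text{ on }\{\chi>0\}\quad\Longrightarrow\quad |\mathrm E[\chi\dot G]|\preceq\epsilon\sqrt n. \tag{13}$$
To prove this, apply the divergence theorem to $\chi G$:
$$\mathrm E[\chi\dot G]=\frac nm\,\mathrm E\Big[\chi G\sum_iw(U_i)\Big]-\mathrm E[\dot\chi G].$$
The first term is $\tilde O(\epsilon\sqrt n)$ because the $w(U_i)$ are independent and centered. For the second, $\dot\chi=0$ almost everywhere on $\{\chi=0\}$. Moreover $|\dot\Xi|\preceq1$ and $|\Lambda\psi|\preceq1$ by (4). Therefore (7) gives
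$$\mathrm E|\dot\chi|\preceq\sqrt n+n\Pr\{n|Q_n\psi|\le2\}\preceq\sqrt n,$$
which proves (13).

### A.2 Proof of Theorem 1

All pointwise estimates in this section are on $\{\chi>0\}$.

**Step 1. The dual function is $\tilde O(1/n)$.**

Put $\Delta=\hat g-g_0$. From $Qg_0=1$ and $\inf_yQK_\sigma(\cdot,y)\succeq1$ we get $\|F\|_{\rm TV}\preceq1$. By (5) and (8),
$$[\Delta]\preceq\|\Delta\|_2+n^{-2},\qquad[\Gamma]\preceq\|\Gamma\|_1+n^{-2}.$$
The definitions give
$$Rf=R_0f-P_n\frac{f\Delta}{\hat gg_0}. \tag{14}$$
Since $R\hat g=0$ and $Rg_0=\int\Gamma\,dF$, we have $R\Delta=-\int\Gamma\,dF$.

By (2) and (E2), $\Gamma$ is non-positive on a $\delta$-net of $\mathcal D$. Its positive part therefore satisfies $\sup\Gamma_+\preceq\delta(\|\Gamma\|_1+n^{-2})$. Assumption 2 now yields
$$R\Delta=\int|\Gamma|\,dF-2\int\Gamma_+\,dF\ \ge\ \frac{\|\Gamma\|_1}{2A}-n^{-2}. \tag{15}$$
Insert $f=\Delta$ in (14) and use (5), (9) and (15). This gives
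$$\|\Delta\|_2^2+\|\Gamma\|_1\preceq n^{-1/2}\|\Delta\|_2+n^{-2},$$
and hence
$$[\Delta]\preceq n^{-1/2},\qquad[\Gamma]\preceq n^{-1}. \tag{16}$$
In particular $\hat g=g_0+\tilde O(n^{-1/2})$ uniformly. By (9) and (14),
$$\langle f,f'\rangle_H=\langle f,f'\rangle_\omega+\tilde O(n^{-1/2}[f][f']),\qquad Rf=R_0f-\langle f,\Delta\rangle_\omega+\tilde O([f]/n). \tag{17}$$

**Step 2. Leading eigenfunctions have small residuals.**

Let $E_t$ be the span of the eigenfunctions of $T_\sigma$ with eigenvalues greater than $t$, where $t\ge1/n$. Each $u\in E_t$ equals $T_\sigma u'$ with $\|u'\|_2\le\|u\|_2/t$. Thus $u$ is within $n^{-3}\|u\|_2$ of $\Pi_k$, which implies $\dim E_t\le\dim\Pi_k\preceq1$. Also $Ru=\int\Gamma u'$. From (8) and (16),
$$[u]\preceq\|u\|_2,\qquad|Ru|\preceq\frac{\|u\|_2}{nt}\qquad(u\in E_t). \tag{18}$$

**Step 3. Leading eigenfunctions nearly lie in $V$.**

We may assume $n^{-1/2}\le t\le1$ and $N=N_\sigma(t)\ge2$. Fix $u\in E_t$ with $\|u\|_\omega=1$ and $\int u\omega=0$. In Step 4 of Section A.1, take for $w$ the $L_2$ projection of $u\omega$ onto $\Pi_k$. Then $\int w=0$, and (11) becomes
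$$\Lambda f=\langle f,u\rangle_\omega+\tilde O(n^{-1/2}[f]).$$
Let $u_V$ be the $\omega$-orthogonal projection of $u$ onto $V$. By (12) and (17), $|\langle f,\dot g+u\rangle_\omega|\preceq n^{-1/2}\|f\|_\omega$ for all $f\in V$. Hence $\|\dot g+u_V\|_\omega\preceq n^{-1/2}$.

The function $G=Ru$ is Lipschitz in $U$, and
$$\dot G=-\langle u,\dot g\rangle_H-\Lambda u=-(1-\|u_V\|_\omega^2)+\tilde O(n^{-1/2}).$$
By (13) and (18),
$$\mathrm E\big[\chi\,(1-\|u_V\|_\omega^2)\big]\preceq\frac1{t\sqrt n}.$$

There are $N-1$ admissible functions $u$ that are $\omega$-orthonormal. The sum of their non-negative terms $1-\|u_V\|_\omega^2$ is at least $N-1-\hat s$, since a projection onto $V$ has trace $\hat s$. As $N\preceq1$,
$$\Pr\{\hat s<N-1\}\le\Pr\{\chi<1\}+\tilde O\Big(\frac1{t\sqrt n}\Big)\preceq\frac1{t\sqrt n}.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Let $N=N_\sigma(t)$, and define $E_t$ as above for any $t>0$. Let $W$ be the subspace of $\Pi_k$ that is $L_2$-orthogonal to $E_t$ and to the constants. Its codimension in $\Pi_k$ is at most $N+1$.

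Take a unit vector $w\in W$ and its vector field. We have $\|T_\sigma w\|_2\le t$, so (8) gives $\|T_\sigma w\|_\infty\preceq t+n^{-2}$. By (5), the function
$$G=\int\hat gw=\sum_\ell\hat\alpha_\ell\,(T_\sigma w)(z_\ell)$$
satisfies $|G|\preceq t+n^{-2}$. On $\{\chi>0\}$, (11) and (12) give
$$\dot G=\int\dot gw=-\|\dot g\|_H^2+\tilde O(n^{-1/2}).$$
Hence $\mathrm E[\chi\|\dot g\|_H^2]\preceq t\sqrt n+n^{-1/2}$ by (13).

For $f\in V$ with $\|f\|_2=1$, (10)–(12) give $|\int fw|\preceq\|\dot g\|_H+n^{-1/2}$. Writing $w_V$ for the $L_2$ projection of $w$ onto $V$, we obtain
$$\mathrm E\big[\chi\|w_V\|_2^2\big]\preceq t\sqrt n+n^{-1/2}. \tag{19}$$

Suppose that $\chi=1$ and $\hat s>N+1$. Then some unit vector $f\in V$ has its $L_2$ projection onto $\Pi_k$ inside $W$. Since $[f]\le2$, that projection has norm at least $1/2$. Summing over a fixed orthonormal basis of $W$,
$$\sum_w\|w_V\|_2^2\ge\sum_w\Big(\int fw\Big)^2\ge\frac14 .$$
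The basis has $\preceq1$ elements. The theorem follows from (19) and $\Pr\{\chi<1\}\preceq n^{-1/2}$. $\blacksquare$

### A.4 Auxiliary Lemmas

In Lemmas 2 and 3, the exponents may also depend on the given constant $c$.

**Lemma 1.** *There is $c_0$ such that, for $k\ge L^{c_0}$, every function $K\rho$ is within $e^{-k}\|\rho\|_{\rm TV}$ of $\Pi_k$ in the $C^1$ norm.*

**Proof.** We have $K_\sigma(x,y)=\mathrm E\,e^{\mathrm iZ\cdot(x-y)/\sigma}$ for a standard normal vector $Z$, and $\mathrm E|Z_1|^j\le\sqrt{j!}$. Thus every derivative of $K\rho$ of order $j$, taken along unit vectors, is bounded by
$$\|\rho\|_{\rm TV}\,\sigma^{-j}\sqrt{j!}. \tag{20}$$
Apply Taylor's theorem to $K\rho$ and to its first derivatives. $\blacksquare$

**Lemma 2.** *For each $c$ there is $c'$ with the following property. If $q\in\Pi_k$, $k\le L^c$, $\|q\|_\infty\le1$ and $|\rho q|\ge\exp(-L^c)\|\rho\|_{\rm TV}$, then $\|K\rho\|_\infty\ge\exp(-L^{c'})\|\rho\|_{\rm TV}$.*

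**Proof.** Put $\epsilon=\exp(-L^c)$ and $\gamma(x)=e^{-\|x\|^2/(2\sigma^2)}$. Truncating the power series of $1/\gamma$ gives a polynomial $q_1$ with $\|q/\gamma-q_1\|_\infty\le\epsilon/4$ and total degree at most $k_1$, where $1\le k_1\preceq1$. Let $S$ be one plus the sum of the absolute values of its coefficients. Repeated use of (4) shows that $\log S\preceq1$.

In $q_1$, replace each $x_a$ by $(e^{\tau x_a}-1)/\tau$, where $0<\tau\le1$. This changes $x_a$ by at most $\tau$, and so changes $q_1$ by at most $Sk_12^{k_1}\tau$. Choose $\tau$ with $\log(1/\tau)\preceq1$ such that the change is at most $\epsilon/4$ and $\sigma^2k_1\tau\le1$.

The resulting function is $\sum_\nu\beta_\nu e^{\tau\nu\cdot x}$, with $\nu\in\{0,\dots,k_1\}^d$ and $\sum|\beta_\nu|\le S(2/\tau)^{k_1}$. Now
$$\gamma(x)e^{\tau\nu\cdot x}=K_\sigma(x,y)/\gamma(y),\qquad y=\sigma^2\tau\nu\in\mathcal D .$$
Hence $\|q-K\rho'\|_\infty\le\epsilon/2$ for a measure $\rho'$ on $\mathcal D$ with $\log\|\rho'\|_{\rm TV}\preceq1$. The claim follows from
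$$\tfrac\epsilon2\|\rho\|_{\rm TV}\le|\rho(K\rho')|=|\rho'(K\rho)|\le\|\rho'\|_{\rm TV}\|K\rho\|_\infty.\qquad\blacksquare$$

**Lemma 3.** *For each $c$ there is $c'$ such that the following holds with probability at least $1-1/n$. Every function $K\rho$ with $\|K\rho\|_\infty\ge\exp(-L^c)\|\rho\|_{\rm TV}>0$ vanishes at fewer than $L^{c'}$ centers.*

**Proof.** Put $M=L^c$, and let $\mathcal A$ be the class of these functions normalized by $\|\rho\|_{\rm TV}=1$. Choose an integer $j\ge2$, with $j\preceq1$, such that $(\sqrt d/\sigma)^j/\sqrt{j!}\le e^{-M}/2$.

Let $f\in\mathcal A$, let $x_0$ maximize $|f|$ on $\mathcal D$, and suppose that $\{x\in\mathcal D:|f(x)|\le\epsilon\}$ has volume $\mu>0$. By polar coordinates, some ray from $x_0$ meets this set in length at least $c_d\mu$, where $c_d>0$ depends only on $d$. The intersection contains $j$ points at mutual distances at least $c_d\mu/j$. Lagrange interpolation at these points, with the remainder bounded by (20), gives
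$$e^{-M}\le|f(x_0)|\le\epsilon j\Big(\frac{\sqrt d\,j}{c_d\mu}\Big)^{j-1}+\frac{e^{-M}}2 .$$
Since $\log b\le A\log n$, we can choose $\epsilon\in(0,1)$ with $\log(1/\epsilon)\preceq1$ such that $\mu\le1/(eAb)$ for every $f\in\mathcal A$.

By Lemma 1, $\mathcal A$ lies within $\epsilon/4$ of a sup-norm ball of radius $2$ in a space of dimension $\preceq1$. It therefore has a non-random $\epsilon$-net $\mathcal A_0\subset\mathcal A$ with $\log|\mathcal A_0|\preceq1$.

If some $f\in\mathcal A$ vanishes at $s$ centers, then some element of $\mathcal A_0$ has absolute value at most $\epsilon$ at these centers. This has probability at most
$$|\mathcal A_0|\binom bs(eb)^{-s}\le|\mathcal A_0|e^{-s}.$$
Take $s=\lceil\log(n|\mathcal A_0|)\rceil$. $\blacksquare$

## B Proofs of Theorem 3, Theorem 4 and Theorem 5

### B.1 Proof of Theorem 3

We show that, for fixed $\beta>0$ and $t=n^{-\beta+o(1)}$,
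$$N_\sigma(t)\sim\frac1{d!}\Big(\frac{\beta\log n}{\log\log n}\Big)^d\ \text{ (fixed width)},\qquad N_\sigma(t)\sim\kappa_d\Big(\frac{\sqrt{2\beta\log n}}{2\pi\sigma}\Big)^d\ \text{ (shrinking width)}. \tag{21}$$
In both regimes $L=n^{o(1)}$. Parts 1 and 2 then follow from Theorem 2 and (3), with $\beta=1/2$. Part 3 is obtained in Step 1.

**Step 1. Fixed width, $d=1$.**

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues. We claim that, for positive constants depending on $\sigma$,
$$c\,(j+1)^{-2}\le(16\sigma^2)^jj!\,\lambda_j\le c'. \tag{22}$$
Rescale to $[-1,1]$ and put $a=1/(4\sigma^2)$. The kernel becomes $e^{-ax^2/2}e^{axy}e^{-ay^2/2}$. Up to bounded factors, the $\lambda_j$ are therefore the eigenvalues of the quadratic form
$$J(f)=\sum_{l\ge0}\frac{a^l}{l!}\Big(\int_{-1}^1f(x)\,x^l\,dx\Big)^2 .$$
We use the inequality $l^i(l-i)!\le e^il!$, valid for $0\le i\le l$.

For the upper bound, let $j\ge1$ and $l=j+i$. The expansion of $x^l$ in Chebyshev polynomials shows that its uniform distance from $\Pi_{j-1}$ is at most
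$$2^{1-l}\sum_{i'\le i/2}\binom l{i'}\le2^{1-l}(i+1)\frac{l^{i/2}}{\lfloor i/2\rfloor!}.$$
A unit vector $f\perp\Pi_{j-1}$ thus satisfies
$$J(f)\le8\,\frac{(a/4)^j}{j!}\sum_{i\ge0}\frac{(ea/4)^i(i+1)^2}{(\lfloor i/2\rfloor!)^2},$$
and the series converges.

For the lower bound, let $\mathsf L_l$ be the orthonormal Legendre polynomial of degree $l$. By its explicit formula, the coefficient of $x^{l-2i}$ has absolute value at most $\sqrt{l+1}\,2^ll^i/i!$. The Cauchy–Schwarz inequality gives
$$\Big(\int f\,\mathsf L_l\Big)^2\le J(f)\,(l+1)(4/a)^l\,l!\sum_{i\ge0}\frac{(ea)^{2i}}{(i!)^2}.$$
Summing over $l\le j$ bounds $\|f\|_2^2$, for $f\in\Pi_j$, by a constant times $(j+1)^2(4/a)^jj!\,J(f)$. The min–max principle proves (22).

We have $k_n\sim\log n/(2\log\log n)$. Near $j=k_n$, each unit step in $j$ multiplies $(16\sigma^2)^jj!$ by $(\log n)^{1+o(1)}$. Hence both sides of (3) equal $k_n+O(1)$, which proves part 3.

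**Step 2. Fixed width, general $d$.**

The eigenvalues are the products $\lambda_{\nu_1}\cdots\lambda_{\nu_d}$. Put $|\nu|=\sum_i\nu_i$. By (22) and $d^{-|\nu|}|\nu|!\le\prod_i\nu_i!\le|\nu|!$,
$$-\log(\lambda_{\nu_1}\cdots\lambda_{\nu_d})=|\nu|\log|\nu|+O(|\nu|+1).$$
The threshold $t$ is thus crossed at $|\nu|\sim\beta\log n/\log\log n$. There are $\binom{j+d}d$ indices with $|\nu|\le j$, which gives the first formula in (21).

**Step 3. Shrinking width.**

Divide $T_\sigma$ and $t$ by $(2\pi\sigma^2)^{d/2}$, obtaining $T'$ and $t'=n^{-\beta+o(1)}$. Let $\mathcal Ff$ be the unitary Fourier transform of $f$, extended by zero outside $\mathcal D$. Then
$$\langle f,T'f\rangle=\int e^{-\sigma^2\|\xi\|^2/2}|\mathcal Ff(\xi)|^2\,d\xi .$$
Put $\varrho=\sigma^{-1}\sqrt{2\log(1/t')}$.

Consider the span of the functions $\prod_i\sin(\pi\nu_ix_i)$ with positive integers $\nu_i$ and $\pi\|\nu\|<\varrho$. A unit vector in this span has $\int\|\xi\|^2|\mathcal Ff|^2<\varrho^2$, so Jensen's inequality gives $\langle f,T'f\rangle>t'$. The dimension of the span is asymptotic to $\kappa_d(\varrho/2\pi)^d$. This is the lower bound.

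For the upper bound, fix $\eta>0$ and periodize the kernel with period $1+\eta$. On $\mathcal D\times\mathcal D$ this changes it by $O(\sigma^{-d}e^{-\eta^2/(2\sigma^2)})=o(t')$. The periodic operator has eigenvalues $e^{-\sigma^2\|\xi\|^2/2}$ for $\xi\in2\pi(1+\eta)^{-1}\mathbb Z^d$, and compression to $L_2(\mathcal D)$ can only decrease them. Thus
$$N_\sigma(t)\le(1+o(1))\,\kappa_d\big((1+\eta)\varrho/2\pi\big)^d .$$
Letting $\eta\to0$ completes the proof of (21). $\blacksquare$

### B.2 Proof of Theorem 4

The event that (E1)–(E4) hold and $\chi=1$ has probability tending to one. On it, (16) and $\omega=p_{\rm tr}/g_0$ give
$$4h_Q(\hat g,g_0)^2=(1+o(1))\|\Delta\|_\omega^2 .$$
Let $t_\pm=n^{-1/2}L^{\pm C'}$ for a sufficiently large constant $C'$. Then $t_-\ge1/n$ eventually, and $N_\sigma(t_\pm)\sim s_n$ by (21). Define
$$Z_t=\sup\{R_0u:\ u\in E_t,\ \|u\|_\omega\le1\}.$$

**Step 1. Comparing $\|\Delta\|_\omega$ with $Z_{t_\pm}$.**

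By (17) and (18), $\langle u,\Delta\rangle_\omega=R_0u+o(n^{-1/2})$ uniformly over unit vectors $u\in E_{t_+}$. Hence
$$\|\Delta\|_\omega\ge Z_{t_+}-o(n^{-1/2}).$$

For the other direction, write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the $L_2$ projection onto $E_{t_-}$. Every unit vector $w\perp E_{t_-}$ satisfies $|\int\Delta w|\preceq\|T_\sigma w\|_\infty\preceq t_-$. Thus $\|\Delta_2\|_2\preceq t_-$. Also $\Delta_2=K\rho$ with $\|\rho\|_{\rm TV}\preceq1+\|\Delta\|_2/t_-\preceq\sqrt n$, so (8) gives $[\Delta_2]\preceq t_-$.

By (9) and (18), $Z_{t_-}\preceq n^{-1/2}$. Using (15), (17) and (9),
$$\|\Delta\|_\omega^2\le R_0\Delta+\tilde O(n^{-3/2})\le Z_{t_-}\|\Delta\|_\omega+\tilde O(n^{-1/2}t_-).$$
The last term is $o(1/n)$ for large $C'$. Therefore
$$\|\Delta\|_\omega\le Z_{t_-}+o(n^{-1/2}).$$

**Step 2. The size of $Z_{t_\pm}$.**

This step is unconditional. Let $t\in\{t_-,t_+\}$, and let $u_1,\dots,u_N$ be an $\omega$-orthonormal basis of $E_t$. Then $nZ_t^2$ is the squared norm of $(\sqrt nR_0u_j)_{j\le N}$. This vector is a sum of independent centered vectors $\zeta_i$, one per observation, and its covariance matrix is
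$$\Sigma=rI+\Big(\int u_ju_l\,g_0\,\omega\Big)_{j,l}-(1+r)\,yy^\top,\qquad y_j=\langle u_j,g_0\rangle_\omega .$$
Here $\|y\|\le\|g_0\|_\omega=1$. Thus $\Sigma$ has bounded norm, and
$$(\inf g_0+r)N-2\le{\rm tr}\,\Sigma\le(\sup g_0+r)N .$$
Since $N\preceq1$ and $\|u_j\|_\infty\preceq1$,
$${\rm Var}(nZ_t^2)\le2\,{\rm tr}\,\Sigma^2+\sum_i\mathrm E\|\zeta_i\|^4=O(N)+\tilde O(1/n).$$
Hence $nZ_t^2={\rm tr}\,\Sigma+o_p(s_n)$. Combining this with Step 1 and Theorem 3 proves the claim. $\blacksquare$

### B.3 Proof of Theorem 5

For a function $f$ on $\mathcal D$, let $M_f$ be the operator on $L_2(\mathcal D)$ with kernel
$$f\Big(\frac{x+x'}2\Big)\exp\Big(-\frac{\|x-x'\|^2}{8\sigma^2}\Big).$$
For $f=K_\sigma(\cdot,y)$, the parallelogram identity shows that this kernel equals $K_{\sqrt2\sigma}(x,y)K_{\sqrt2\sigma}(x',y)$. Consequently $M_g$ has rank at most $s$. By Assumption 2,
$$\langle u,M_{g_0}u\rangle=\int(T_{\sqrt2\sigma}u)^2\,dF\ge A^{-1}\|T_{\sqrt2\sigma}u\|_2^2 .$$
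Schur's test gives $\|M_g-M_{g_0}\|\le2^d\epsilon$.

Suppose that $T_{\sqrt2\sigma}$ has more than $s$ eigenvalues above $\sqrt{2^dA\epsilon}$. The span of their eigenfunctions then contains a unit vector $u$ with $M_gu=0$. For this vector,
$$2^d\epsilon<\langle u,M_{g_0}u\rangle\le2^d\epsilon,$$
a contradiction. The asymptotic statement follows from (21) with width $\sqrt2\sigma$ and $\beta=1/4$. $\blacksquare$

## References

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

D. Lashkari and P. Golland. Convex clustering with exemplar-based models. In *Advances in Neural Information Processing Systems 20*, 2008.

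B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11:86–94, 1983.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28:1083–1104, 2000.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56:5847–5861, 2010.

Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193, 2025.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90:227–244, 2000.

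C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von Bünau, and M. Kawanabe. Direct importance estimation for covariate shift adaptation. *Annals of the Institute of Statistical Mathematics*, 60:699–746, 2008.

X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. *Archive for Rational Mechanics and Analysis*, 17:215–229, 1964.

H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35:2173–2192, 2007.
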